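# Lifted Minimizing Movements that Atomic Gradient Flows Do Not Follow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amend, Carioni and Zemas proved that, under their assumptions (A1)–(A8), the empirical measure of an *Atomic Gradient Flow* (AGF) is a curve of maximal slope for a lifted functional on the Wasserstein space. We show that this cannot be improved to a correspondence between minimizing movements, either for finitely many particles or in the many-particle limit.

For every $p>2$ we construct a total variation-regularized problem on the cube with the $\ell^p$-distance. It has three $C^2$ measurements, satisfies (A1)–(A8), and is minimized by a single atom. For a sufficiently large weight bound $L$, every AGF with initial weights in $[L/2,L]$ stays above $4/3$ of the minimal energy, whatever the number and the positions of its particles. Yet the energy of every Wasserstein minimizing movement started from the uniform distribution on these weights and positions converges exponentially to the minimum. In particular, the limits of vanishing time step and of infinitely many particles do not commute.

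In a second example, with infinitely many measurements, every lifted minimizing movement spreads a certain Dirac mass instantly into a non-atomic measure. If $p>4$, every particle flow from that Dirac mass is moreover unique and trapped. Neither phenomenon can occur when the atoms are non-positively curved, in particular for $p=2$.

## 1 Introduction

Particle methods replace a convex problem over measures by a non-convex problem in finitely many weights and positions. Their analysis usually has two steps. One proves that a Wasserstein gradient flow finds a global minimizer, and one transfers this to large particle systems through a many-particle limit. For Particle Gradient Flows, this strategy was developed by Chizat and Bach [7], see also [6].

Amend, Carioni and Zemas [1] extend the particle approach to problems
$$\inf_{u\in\mathcal M}J(u),\qquad J(u):=\mathcal F(Ku)+\mathcal R(u),$$
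on a dual Banach space. Their particles, or *atoms*, range over a geodesic space $\mathcal B$ in the closure of the extremal points of $\{\mathcal R\le 1\}$. An Atomic Gradient Flow is a minimizing movement of the restriction $J_n$ of $J$ to $n$ weighted atoms. They also construct minimizing movements for a lifted functional $\mathcal J$ on probability measures over weights and atoms. Their main theorem states that the empirical measure of an AGF is a curve of maximal slope for $\mathcal J$. It requires no curvature assumption, and it is proposed as the basis for studying the convergence of AGFs as $n\to\infty$.

This leaves open whether a lifted AGF is a minimizing movement of $\mathcal J$, and whether minimizing movements of $\mathcal J$ describe AGFs with many particles. For smooth Euclidean data both statements hold [7, Propositions 2.5 and B.1, Theorem 2.6]. A general Hilbertian theory is due to Cavagnari, Savaré and Sodini [5]. Laschos [9] recently obtained contractive flows and convergence of the implicit scheme on Wasserstein spaces over several non-smooth bases, including potential and interaction energies over non-positively curved (NPC) spaces.

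Our goal is to show that both statements fail under the hypotheses of [1], already for $\ell^p$-type distances with $p>2$ arbitrarily close to $2$. In our main example, sample $n$ particles uniformly from $[L/2,L]\times[0,1]^3$, and let $E_{n,\tau}(t)$ be the energy at time $t$ of the scheme defining the AGF, with time step $\tau$. Then, almost surely,
$$\lim_{t\to\infty}\limsup_{\tau\to0}\lim_{n\to\infty}E_{n,\tau}(t)=\min J>0,\qquad \inf_{n,\,t}\ \liminf_{\tau\to0}E_{n,\tau}(t)\ge\tfrac43\min J. \tag{1.1}$$
Since $\min J_n=\min J$ for every $n$, the gap is purely dynamical. Hence global convergence of the lifted minimizing movements cannot be transferred to AGFs under (A1)–(A8) alone.

Several related phenomena are known. Contractivity of gradient flows fails in non-Euclidean normed spaces [11], and so does the evolution variational inequality [9, Proposition 8.9]. Dirac masses can spread under Wasserstein flows of non-smooth Riesz energies [8], whereas our data are $C^2$. Minimizing movements along a sequence of functionals can depend on the order of the limits, typically because of oscillating energies [4], whereas our $J_n$ are restrictions of one fixed regular functional. To our knowledge, a separation such as (1.1) is new for semiconvex mean-field energies with regular data.

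The construction starts from the classical Peano phenomenon. A particle that drifts in the $x$-direction of $\ell^p$ and gains $y^q$ by moving sideways obeys $dy/dx\sim y^{(q-1)/(p-1)}$. For $q<p$ it can leave the face $\{y=0\}$, and the implicit scheme makes it do so. We add a measurement with mean zero in a third variable $\theta$, so that it is invisible to measures which are uniform in $\theta$. This measurement tests the particles against a sequence of functions of $\theta$. Every finite configuration meets a test function equal to $1$ on all its particles, and is then pushed back onto the face.

After the preliminaries in Section 2, we construct the example and study its AGFs in Section 3. Section 4 treats the lifted scheme for initial laws under which $\theta$ is uniform and independent of the other variables. Section 5 contains the main result, Theorem 5.1, and the example starting from a Dirac mass. It also shows, by a known lifting argument, that the NPC condition excludes both phenomena. Section 6 gives, for $p>3$, a variant with infinitely many real-analytic measurements.

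## 2 Setting and Preliminaries

We recall the assumptions of [1].

- **(A1)–(A5)** The linear map $K$ into a Hilbert space $Y$ is weak\*-to-weak continuous, and sequentially weak\*-to-strong continuous on $\mathrm{Dom}(\mathcal R)$. The fidelity $\mathcal F$ is convex, bounded below and twice Fréchet differentiable. The regularizer $\mathcal R$ is convex, positively one-homogeneous and weak\*-lower semicontinuous, with weak\*-compact sublevel sets.
- **(A6)–(A7)** The atoms form a compact geodesic space $(\mathcal B,d_{\mathcal B})$ carrying the weak\*-topology, $0\notin\mathcal B$, and $\mathcal R$ is additive on nonnegative combinations of atoms. As in [1], $\mathcal R=1$ on $\mathcal B$.
- **(A8)** Along every geodesic of $\mathcal B$, $\|\frac{d^i}{dt^i}Ku_t\|_Y\le C\,d_{\mathcal B}^i(u_0,u_1)$ for $i=1,2$.

Let $\Omega_L:=[0,L]\times\mathcal B$, with $d_\Omega^2:=|c-\tilde c|^2+d_{\mathcal B}^2(u,\tilde u)$. On $\Omega_L^n$, let $d_n^2$ be the average of $d_\Omega^2$ over the particles. The functionals on $(\mathcal P_2(\Omega_L),\mathcal W_2)$ and $(\Omega_L^n,d_n)$ are
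$$\mathcal J(\nu):=\mathcal F\Big(\int c^2Ku\,d\nu\Big)+\int c^2\,d\nu,\qquad J_n(\mathbf c,\mathbf u)=\mathcal J\Big(\frac1n\sum_{j=1}^n\delta_{(c^j,u^j)}\Big).$$

For a functional $E$ on a metric space, a *discrete solution* with step $\tau$ starts exactly at the given datum $v_0$ and satisfies
$$v_{k+1}\in\operatorname*{argmin}_v\Big\{E(v)+\frac{d^2(v,v_k)}{2\tau}\Big\}.$$
A *minimizing movement* is a pointwise limit of $t\mapsto v_{\lceil t/\tau\rceil}$ along a sequence $\tau\to0$. These are the schemes of [1, Subsections 3.2 and 4.2]. A *curve of maximal slope* is a locally absolutely continuous curve with $\frac d{dt}E(v_t)\le-\frac12|v_t'|^2-\frac12|\partial E|^2(v_t)$ almost everywhere.

Under (A1)–(A8), discrete solutions for $J_n$ and for $\mathcal J$ converge along subsequences as $\tau\to0$, and all minimizing movements are curves of maximal slope [1, Theorems 3.9, 3.17, 4.9 and 4.11].

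All our examples have the following form. Let $X\subset\mathbb R^3$ be compact and convex, and let $\|\cdot\|$ be a strictly convex norm. We take $\mathcal M=M(X)$, $\mathcal R=\|\cdot\|_{TV}$, and $\mathcal B=\{\delta_u:u\in X\}$, identified with $(X,\|\cdot\|)$. We set $K\mu=\int K(u)\,d\mu$ for a $C^2$ map $K:X\to Y$, and take $\mathcal F$ convex, $C^2$ and nonnegative. Then (A1)–(A7) are immediate, and (A8) holds because geodesics are segments. The first variation of $\mathcal J$ at $\nu$ is $c^2g_\nu(u)$, where
$$g_\nu(u):=1+\Big(\nabla\mathcal F\Big(\int c^2K\,d\nu\Big),K(u)\Big)_Y.$$
Throughout, $p>2$, $\gamma:=1/(p-1)$ and $p':=1+\gamma$.

**Lemma 2.1** (Particle velocities). *In such an example, consider a curve of maximal slope for $J_n$ with positive initial weights, and let $g$ be the function associated with its empirical measure. The curve is Lipschitz, its weights stay positive, and for almost every time:*

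*(i) $\dot c^j=-2c^jg(u^j)$, unless $c^j=L$ and $g(u^j)<0$, in which case $\dot c^j=0$;*

*(ii) $\dot u^j$ minimizes $(c^j)^2\nabla g(u^j)\cdot v+\frac12\|v\|^2$ over the tangent cone of $X$ at $u^j$.*

*If $X=[0,1]^3$ carries the $\ell^p$-norm, let $\xi$ be $-(c^j)^2\nabla g(u^j)$ with the components pointing out of the cube replaced by $0$. Then*
$$\dot u^j_i=\operatorname{sgn}(\xi_i)\,|\xi_i|^\gamma\,\|\xi\|_{p'}^{1-\gamma},\qquad\text{and in particular}\quad|\dot u_i^j|\ge|\xi_i|. \tag{2.1}$$

*Proof.* The metric $d_n$ comes from a norm $\|\cdot\|_n$ on $\mathbb R^{4n}$. Let $\mathcal T$ be the tangent cone of the convex set $\Omega_L^n$ at the current point. Since $J_n$ is $C^1$, we have $-DJ_n\cdot v\le|\partial J_n|\,\|v\|_n$ on $\mathcal T$. Hence
$$DJ_n\cdot v+\tfrac12\|v\|_n^2\ge-\tfrac12|\partial J_n|^2\qquad\text{for all }v\in\mathcal T.$$
The velocity lies in $\mathcal T$ and satisfies the reverse inequality, so it minimizes the left-hand side. This problem decouples into (i) and (ii). Thus velocities are bounded and $\dot c^j\ge-Cc^j$. On the cube, blocked components of the minimizer vanish, and the others are given by the gradient of $\frac12\|\xi\|_{p'}^2$, which is (2.1). ∎

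**Lemma 2.2** (One lifted step). *Let $(\Omega,d)$ be a compact metric space, $\phi$ a continuous map from $\Omega$ into a Hilbert space, and $E(\nu)=G(\int\phi\,d\nu)$ with $G$ convex and $C^1$. View one step of the scheme from $\nu$ as a minimization over transport plans with first marginal $\nu$. An optimal plan with second marginal $\nu'$ is concentrated on pairs $(\omega,\omega')$ for which $\omega'$ solves the frozen problem*
$$\min_{\omega'\in\Omega}\ \Big(\nabla G\Big(\int\phi\,d\nu'\Big),\phi(\omega')\Big)+\frac{d^2(\omega,\omega')}{2\tau}.$$
*If, for every optimal plan, this problem has a unique solution for $\nu$-a.e. $\omega$, then there is exactly one optimal plan, and it is induced by a map.*

*Proof.* The objective is convex in the plan. Differentiating along a segment of plans shows that an optimal plan minimizes the integral of the frozen objective. Comparison with a Borel selection of frozen minimizers gives the first claim. Under the additional hypothesis every optimal plan is induced by a map. The average of two optimal plans is optimal, so the two maps agree. ∎

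## 3 Formulation of the example and its Atomic Gradient Flows

### 3.1 A class of problems on the cube

Fix $q\in(2,p)$ and set
$$\alpha:=\frac{q-1}{p-1}\in(0,1),\qquad N:=\frac1{1-\alpha},\qquad A:=1+720\,(2+N^{Nq}),$$
$$y_*(x):=(x/N)^N,\qquad S:=\{(x,y)\in[0,1]^2:y\ge y_*(x)\},\qquad h_0(x,y):=1+x+y^q.$$

**Definition 3.1** (Admissible data). Let $X=[0,1]^3$ carry the $\ell^p$-norm, and write $u=(x,y,\theta)$. Let $h:[0,1]^2\to\mathbb R$ and $\Phi:X\to H$, with $H$ a Hilbert space, be $C^2$ and satisfy
$$1+\tfrac x2\le h\le h_0,\qquad h=h_0\ \text{on }S,\qquad\int_0^1\Phi(x,y,\theta)\,d\theta=0,\qquad\Phi(1,1,\cdot)=0. \tag{3.1}$$
The associated problem has $Y=\mathbb R^2\times H$ and
$$K(u):=\big(h(x,y),\ 1+x+y,\ \Phi(u)\big),\qquad\mathcal F(z,w,m):=\tfrac12(z-A)^2+\tfrac13(w-3A)_+^3+\tfrac12\|m\|^2.$$

For $\nu\in\mathcal P_2(\Omega_L)$ we write
$$(z,w,m):=\int c^2K\,d\nu,\qquad M:=\int c^2\,d\nu,\qquad a:=A-z,\qquad b:=(w-3A)_+^2.$$
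Then
$$g=1-a\,h+b\,(1+x+y)+(m,\Phi),\qquad M\le z\le3M,\qquad M\le w\le2z. \tag{3.2}$$

**Lemma 3.2** (Energy levels). *Let $M_*:=A/3-1/9$ and $L^2\ge A$. Then $\min J=\min J_n=A/3-1/18$ for every $n$, and $M_*\delta_{(1,1,0)}$ minimizes $J$. If $\nu$ is concentrated on $\{y=0\}$, then $\mathcal J(\nu)\ge A/2-1/8\ge\frac43\min J$.*

*Proof.* Since $|h|\le3$, we have $J\ge\min_z\{\frac12(z-A)^2+|z|/3\}=A/3-1/18$. Equality holds at $M_*\delta_{(1,1,0)}$, which is represented by $n$ identical particles. On $\{y=0\}$ we have $h\le2$, so $\mathcal J\ge\min_z\{\frac12(z-A)^2+z/2\}=A/2-1/8$. ∎

We call $\nu$ *heavy* if $c^2\ge L^2/8$ almost everywhere. For $L^2\ge48A$, a heavy measure has $b\ge L^4/256$, while $|a|+\|m\|\le CL^2$ with $C$ independent of $L$. We can therefore fix $L_0$ with $L_0^2\ge48A$ such that, for $L\ge L_0$, every heavy measure satisfies
$$a<0,\qquad b\ge2,\qquad0<g\le4b,\qquad\partial_xg\ge b/2,\qquad\partial_yg\ge b/2\quad\text{on }X. \tag{3.3}$$
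From now on $L\ge L_0$ is fixed, and constants may depend on it.

**Lemma 3.3** (Collapse onto an edge). *For admissible data, every curve of maximal slope for $J_n$ with initial weights in $[L/2,L]$ reaches in finite time a heavy configuration with $x^j=y^j=0$ for all $j$.*

*Proof.* While the configuration is heavy, Lemma 2.1 and (3.3) give $\frac d{dt}(c^j)^2\ge-16b\,(c^j)^2$. Since $\frac14e^{-1/2}>\frac18$, it stays heavy up to the finite time at which $\int b\,dt=1/32$. Until then, by (2.1), each $x^j$ and $y^j$ decreases with speed at least $bL^2/16$ as long as it is positive. As $L^2/512\ge1$, all these coordinates reach $0$. ∎

### 3.2 Three measurements that trap every particle system

We now choose $q:=(7p+2)/8$, so that
$$N(1-\gamma)=8,\qquad N(q-2)=7(p-1)>6. \tag{3.4}$$

*The function $h$.* Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Set
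$$h:=h_0-W,\qquad W(x,y):=y\,y_*(x)^{q-1}\,\zeta\big(y/y_*(x)\big),\qquad W(0,y):=0.$$
We have $\partial_x^i\partial_y^lW=O(x^{N(q-l)-i})$, and the exponent is positive for $i+l\le2$. So $W$ is $C^2$ and vanishes to second order on $\{x=0\}$. Moreover, $0\le W\le x/2$ and $W=0$ on $S$. Since $\partial_yW$ can be negative only where $y$ is comparable to $y_*(x)$,
$$\partial_yh\le Cy^{q-1},\qquad h(x,0)=1+x,\qquad\partial_yh(x,0)<0\ \text{ for }x>0. \tag{3.5}$$

*The function $\Phi$.* Consider the finite unions $U\subset[0,1]$ of closed intervals with rational endpoints and total length less than $1$. For each $U$ choose a smooth function on $[0,1]$ that has mean zero and equals $1$ on $U$. List these functions as $(\varphi_i)_{i\ge1}$, each one infinitely often. Choose numbers $\varepsilon_i>0$ with
$$\varepsilon_1<\tfrac14,\qquad\varepsilon_i\|\varphi_i\|_{C^2}\le2^{-i},\qquad2(i+1)\varepsilon_{i+1}\le e^{-1/\varepsilon_i}.$$
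Choose smooth cutoffs $0\le\chi_i\le1$, equal to $1$ on $[\varepsilon_i,i\varepsilon_i]$, supported in $[\varepsilon_i/2,2i\varepsilon_i]$, and with $|\chi_i^{(l)}|\le C\varepsilon_i^{-l}$ for $l\le2$. Their supports are disjoint subsets of $(0,1/2)$. With $H=\mathbb R$, set
$$\Phi(x,y,\theta):=y\sum_{i\ge1}\varepsilon_i^3\,\chi_i(x)\,\varphi_i(\theta).$$
The series converges in $C^2$, and $\Phi$ vanishes to second order on $\{x=0\}$. These data are admissible, and $Y=\mathbb R^3$.

**Proposition 3.4.** *For these data and every $n$, every curve of maximal slope for $J_n$ with initial weights in $[L/2,L]$ has $y^1=\dots=y^n=0$ from some time on. If the initial atoms lie on the edge $\{x=y=0\}$, the curve is unique.*

*Proof.* Here constants may depend on $n$ and on the curve, but not on the index $i$. Write $\bar y:=\max_jy^j$.

*Step 1: waiting on the edge.* By Lemma 3.3, the particles reach the edge with $a<0$. They stay there as long as $a<0$. Indeed, $\partial_xg=b-a>0$ on the edge, so by continuity all $x^j$ remain zero for a short time. During this time $\partial_yg(u^j)=b-aq(y^j)^{q-1}\ge0$, so the $y^j$ remain zero too.

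Meanwhile $g(u^j)\ge1$, so $z=M$ decays exponentially and $a$ reaches $0$ in finite time. We shift this time to $t=0$.

*Step 2: leaving the edge.* For small $t\ge0$ we have $b=0$ and $|a|+|m|\le Ct$. Lemma 2.1 then gives $u^j_t-u^j_0=O(t^2)$ and $(c_t^j)^2=(c_0^j)^2(1-4t+O(t^2))$. Consequently
$$a=4At+O(t^2),\qquad m=O(t^4),\qquad-\nabla g(u^j)=a\,\big((1,0,0)+o(1)\big).$$
Let $f^j:=-\partial_yg(u^j)=a\,\partial_yh-m\,\partial_y\Phi$. By (2.1),
$$x^j_t=2A(c^j_0)^2\,t^2\,(1+o(1)),\qquad\dot y^j=\beta_t^j\,t^{1-\gamma}\operatorname{sgn}(f^j)|f^j|^\gamma\quad\text{where }y^j>0, \tag{3.6}$$
with $C^{-1}\le\beta_t^j\le C$.

*Step 3: return to the face.* One of the sets $U$ is a relative neighbourhood of $\{\theta_0^1,\dots,\theta_0^n\}$. Hence there are arbitrarily large $i$ with $\varphi_i(\theta^j_t)=1$ for all $j$ and all $t$ in a fixed initial interval. Fix $B$ with $A(c_0^j)^2B^2\ge1$ for all $j$, and set
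$$s_i:=Be^{-1/(2\varepsilon_i)},\qquad t_i:=B\varepsilon_i^{1/2}.$$
For such an $i$, large enough, (3.6) shows that every $x^j$ lies in $(e^{-1/\varepsilon_i},i\varepsilon_i]$ during $[s_i,2t_i]$, and in $[\varepsilon_i,i\varepsilon_i]$ during $[t_i,2t_i]$.

During $[s_i,2t_i]$ the particles therefore meet only the $i$-th term of $\Phi$, so $m\ge0$ and $\partial_y\Phi(u^j)\ge0$. By (3.5) and (3.6), $\dot y^j\le Ct\,(y^j)^\alpha$. Since $\bar y(s_i)\le Cs_i^2\le\varepsilon_i^N$, integration gives
$$\bar y\le C\varepsilon_i^N\quad\text{on }[s_i,2t_i]. \tag{3.7}$$

During $[t_i,2t_i]$ we have $m\ge C^{-1}\varepsilon_i^3\bar y$ and $\partial_y\Phi(u^j)=\varepsilon_i^3$. Using (3.7) and $N(q-2)>6$, we get for large $i$
$$f^j\le C\bar y^{\,q-1}-C^{-1}\varepsilon_i^6\,\bar y\le-(2C)^{-1}\varepsilon_i^6\,\bar y.$$
If $\bar y$ stayed positive on $[t_i,2t_i]$, then by (3.6) the function $\bar y^{1-\gamma}$ would decrease there by at least
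$$C^{-1}t_i^{2-\gamma}\varepsilon_i^{6\gamma}\ge C^{-1}\varepsilon_i^7.$$
But $\bar y^{1-\gamma}\le C\varepsilon_i^8$ by (3.4) and (3.7). So, for large $i$, $\bar y$ vanishes at some $t_*\in[t_i,2t_i]$. At that time $a>0$ and all $x^j>0$.

*Step 4: staying on the face.* As long as $\bar y=0$ and $a>0$, we have $m=b=0$, and the $x^j$ are nondecreasing. By (3.5), $\partial_yg(u^j)>0$, so by continuity $\bar y$ cannot leave $0$ at a time when $a>0$. Nor can $a$ return to $0$: when $a$ is small, Lemma 2.1 gives $\dot a=-\dot z\ge4z-Ca>0$. Thus $\bar y=0$ on $[t_*,\infty)$. Letting $i\to\infty$ gives $\bar y=0$ on $[0,\infty)$.

If the curve starts on the edge, we have shown that $\bar y$ vanishes identically. Then $m=0$ and the $\theta^j$ are constant. By Lemma 2.1, $(c^j,x^j)_{j}$ is the Euclidean gradient flow of a smooth function constrained to a box, and such a flow is unique. ∎

## 4 The lifted problem

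In this section the data are any admissible data, and $\tau$ is sufficiently small in terms of the data and $L$. Constants do not depend on $\tau$ or on the initial measure.

### 4.1 The reduced scheme

Let $\Sigma:=[0,L]\times[0,1]^2$, with the metric obtained from $d_\Omega$ by dropping $\theta$. The *reduced functional* on $\mathcal P_2(\Sigma)$ is $\mathcal J$ without the term $\frac12\|m\|^2$. Its frozen problem at $(c,v)$, with $v=(x,y)$ and $c>0$, is
$$\min_{(c',v')\in\Sigma}\ (c')^2g(v')+\frac{|c'-c|^2+\|v'-v\|_p^2}{2\tau},\qquad g=1-ah+b(1+x+y). \tag{4.1}$$
Minimizing in each variable separately shows that every solution satisfies
$$c'=\min\Big\{L,\frac c{1+2\tau g(v')}\Big\},\qquad|c'-c|+\|v'-v\|_p\le C\tau,\qquad g(v')<g(v)\ \text{unless }v'=v. \tag{4.2}$$

The next lemma is proved in Appendix A.

**Lemma 4.1.** *Problem (4.1) has a unique solution in each of the following cases, where $\sigma:=\tau(c')^2$.*

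*(i) If $\partial_xg,\partial_yg\ge b/2\ge1$, then each coordinate of $v$ decreases by at least $\sigma b/2$ or ends at $0$.*

*(ii) If $a\le0$ and $v=(0,0)$, then $v'=v$.*

*(iii) If $a>0$, $b=0$ and $v\in S$, then $v'\in S$, and*
$$x'\ge\min\{1,x+\sigma a\},\qquad y'\ge\min\{1,y+\sigma a\,y^{q-1}\}.$$

For a discrete solution $(\rho_k)$ of the reduced functional, we write $a_k,b_k,z_k,M_k$ for the quantities associated with $\rho_k$. By Lemma 2.2, the step from $\rho_k$ to $\rho_{k+1}$ uses (4.1) with $a_{k+1}$ and $b_{k+1}$.

**Lemma 4.2** (Ascent to the optimal position). *Suppose that $\rho_0$ is concentrated on $\{v=(0,0)\}$, that its squared weights are positive and differ by a factor of at most $8$, and that $a_0\le1$ and $a_1>0$.*

*Then every step has a unique optimal plan, which is induced by a map and falls under Lemma 4.1(iii). There is a constant $T$ such that, for $k\tau\ge T$, the measure $\rho_k$ is concentrated on $\{v=(1,1)\}$ and*
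$$M_{k+1}=M_k\big(1+18\tau(M_{k+1}-M_*)\big)^{-2},\qquad(A-1)/3\le M_k\le A. \tag{4.3}$$
*The same holds if the cubic term is omitted from $\mathcal F$.*

*Proof.* We first show that $0<a_k\le1$ for $k\ge1$, whichever optimal plans are chosen.

Suppose $a_k>0\ge a_{k+1}$. By (4.2), $z_{k+1}\le A+C\tau$, so $b_{k+1}=0$ by (3.2). Then (4.2) shows that all weights decrease strictly and that no value of $h$ increases. Thus $z_{k+1}<z_k$, a contradiction.

Suppose instead $a_k\le1<a_{k+1}$. Then $g<0$, so neither the weights nor the values of $h$ decrease. Thus $z_{k+1}\ge z_k$, again a contradiction.

It follows that $b_k=0$ and $(A-1)/3\le M_k\le A$ for $k\ge1$. Uniqueness of the plans follows from Lemmas 2.2 and 4.1. At the first step, cases (ii) and (iii) together cover every optimal plan.

Put $\Lambda_k:=\tau\sum_{l=1}^ka_l$. In step $k$ we have $1-3a_k\le g\le1-a_k$. By (4.2), the ratio of any two squared weights grows by a factor of at most
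$$\Big(1+\frac{4\tau a_k}{1-4\tau}\Big)^2\le e^{10\tau a_k},$$
and each weight is multiplied by at most $e^{-\tau+6\tau a_k}$. The second bound, together with $M_k\ge(A-1)/3$, forces $\Lambda_k$ to reach $1/10$ within a bounded time.

Up to and including the first step at which this happens, the ratio of squared weights is at most $8e^{1+10\tau}\le24$. Hence $c^2\ge(A-1)/72$, and along each trajectory
$$\sum_k\sigma_ka_k\ge\frac{A-1}{720}=2+N^{Nq}.$$
Each summand is at most $1$. By Lemma 4.1(iii), $x$ reaches $1$ while the partial sum is at most $2$. From then on $y\ge N^{-N}$, because $v\in S$, and the rest of the sum brings $y$ to $1$.

All trajectories then stay at $(1,1)$, where $g=1-3a=9(M-M_*)$. Since $c^2\le24A\le L^2/2$, the bound $L$ in (4.2) is inactive. All weights are thus multiplied by a common factor, which preserves the ratio bound and gives (4.3). ∎

Let $\tau\to0$ in (4.3). Every limit curve satisfies $\dot M=-36M(M-M_*)$ for $t\ge T$, and its reduced energy is
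$$\tfrac12(3M_t-A)^2+M_t=\min J+\tfrac92(M_t-M_*)^2\le\min J+Ce^{-t}. \tag{4.4}$$

### 4.2 Minimizing movements for the lifted problem

**Proposition 4.3.** *Let $\rho_0$ be a probability measure on $[L/2,L]\times[0,1]^2$, and let $\nu_0:=\rho_0\otimes d\theta$. For small $\tau$, the discrete solution for $\mathcal J$ from $\nu_0$ is unique. Every minimizing movement from $\nu_0$ satisfies $\mathcal J(\nu_t)\le\min J+Ce^{-t}$.*

*Proof.* We first follow the reduced scheme. Let $B_k:=\tau\sum_{l=1}^kb_l$. Suppose that $B_{k-1}<1/32$ and that all squared weights of $\rho_{k-1}$ are at least $\frac14L^2e^{-16B_{k-1}}$. By (4.2), $\rho_k$ is heavy, so (3.3) holds and Lemma 4.1(i) applies. Its squared weights are at least $\frac14L^2e^{-16B_k}$, and each coordinate decreases by at least $\tau b_kL^2/16$ or ends at $0$.

By induction, at the first $k$ with $B_k\ge1/32$, the measure $\rho_k$ is heavy and concentrated on $\{v=(0,0)\}$. This takes a bounded time, since $b_l\ge2$.

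As long as $a_{k+1}\le0$, Lemma 4.1(ii) keeps the positions fixed, and all weights are multiplied by a common factor of at most $(1+2\tau)^{-1}$. Since $a_k\le0$ means $M_k\ge A$ here, the hypotheses of Lemma 4.2 are met after a further bounded time. Consequently, every reduced step has a unique optimal plan, induced by a map $T_k$, and (4.4) holds in the limit.

Now suppose that $\nu_k=\rho_k\otimes d\theta$, and take any plan with first marginal $\nu_k$. Its objective is at least the reduced objective of its projection to $\Sigma\times\Sigma$. Equality holds exactly when $\theta'=\theta$ almost everywhere and the second marginal has $m=0$.

By (3.1), the plan induced by $(T_k,\mathrm{id})$ has both properties, and it projects to the unique reduced optimizer. It is therefore the unique optimal plan. So $\nu_k=\rho_k\otimes d\theta$ and $m=0$ for all $k$, and the claim follows from (4.4). ∎

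## 5 Relating the minimizing movements

We can now state the main result.

**Theorem 5.1.** *For every $p>2$ there are a total variation-regularized problem on $([0,1]^3,\|\cdot\|_p)$ and a number $L_0$ with the following properties. The problem has $Y=\mathbb R^3$, has $K$ and $\mathcal F$ of class $C^2$, and satisfies (A1)–(A8). For every $L\ge L_0$:*

*(i) $\min J_n=\min J>0$ for every $n$.*

*(ii) For every $n$, every curve of maximal slope for $J_n$ with initial weights in $[L/2,L]$, in particular every such AGF, satisfies*
$$J_n(\mathbf c_t,\mathbf u_t)\ge\tfrac43\min J\qquad\text{for all }t\ge0.$$
*If its initial atoms lie on $\{x=y=0\}$, the curve is unique.*

*(iii) For every probability measure $\rho_0$ on $[L/2,L]\times[0,1]^2$, every minimizing movement of $\mathcal J$ from $\rho_0\otimes d\theta$ satisfies*
$$\mathcal J(\nu_t)\le\min J+Ce^{-t}\qquad\text{for all }t\ge0.$$

*Proof.* Take the data of Subsection 3.2. Part (i) is Lemma 3.2. Part (ii) follows from Proposition 3.4, Lemma 3.2 and the monotonicity of the energy. Part (iii) is Proposition 4.3. ∎

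Since $\mathcal J$ is continuous, none of the curves in (iii) is a limit of lifted AGFs with initial weights in $[L/2,L]$. The choice $\rho_0=\delta_{(L,0,0)}$ shows that this happens even when every sampled particle system has a unique flow.

**Corollary 5.2.** *In Theorem 5.1, draw the initial particles independently from $\rho_0\otimes d\theta$. Let $E_{n,\tau}(t)$ be the energy at time $t$ of any discrete solution for $J_n$. Then (1.1) holds almost surely.*

*Proof.* Almost surely, the initial empirical measures converge to $\nu_0$. Fix a small $\tau$, and suppose that the empirical measures of the $k$-th iterates converge to $\nu_k$.

Any competitor $\nu'$ is a limit of empirical measures of $n$ points. By Birkhoff's theorem, these points can be labelled so that their $d_n$-distance from the $k$-th iterate equals the $\mathcal W_2$-distance of the empirical measures. On the other hand, $\mathcal W_2\le d_n$ for every labelling. Hence every limit point of the empirical measures of the $(k+1)$-st iterates solves the lifted step from $\nu_k$. By Proposition 4.3, it equals $\nu_{k+1}$.

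Thus $\lim_nE_{n,\tau}(t)=\mathcal J(\nu_{\lceil t/\tau\rceil})$. Both assertions now follow from Theorem 5.1 and the subsequential convergence of discrete solutions as $\tau\to0$. ∎

### 5.1 The case of a Dirac mass

The next result concerns the exact situation of [1, Theorem 5.1], in which both evolutions have the same initial datum. Let $X:=[0,1]\times\{\eta\in\mathbb C:|\eta|\le1\}$, with the strictly convex norm $(|x|^p+|\eta|^p)^{1/p}$.

**Theorem 5.3.** *For every $p>2$ there are a problem on $X$ satisfying (A1)–(A8), with quadratic $\mathcal F$ and infinite-dimensional $Y$, and a point $\omega_0$, such that the following holds for all large $L$.*

*(i) Every minimizing movement $\nu_t$ of $\mathcal J$ from $\delta_{\omega_0}$ is non-atomic for all $t>0$, and $\mathcal J(\nu_t)\to\min J>0$. Hence, for every $n$, no AGF from $(\omega_0,\dots,\omega_0)$ lifts to a minimizing movement.*

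*(ii) If $p>4$, then for every $n$ there is exactly one curve of maximal slope for $J_n$ from $(\omega_0,\dots,\omega_0)$, and $J_n\ge\frac43\min J$ along it.*

*Proof.* Choose $q\in(2,p)$ and $r>2$, with $2r<q$ if $p>4$. Define $A$ as in Subsection 3.1. Let $\kappa(\psi):=(2^{-l}e^{\mathrm il\psi})_{l\ge1}$, viewed in the real Hilbert space $\ell^2(\mathbb N;\mathbb C)$, and set
$$K(x,\eta):=\big(1+x+|\eta|^q,\ |\eta|^r(1-|\eta|)\,\kappa(\arg\eta)\big),\qquad\mathcal F(z,m):=\tfrac12(z-A)^2+\tfrac12\|m\|^2.$$
The map $K$ is $C^2$ because $q,r>2$. The computation of Lemma 3.2 applies with $y=|\eta|$. Let $\omega_0:=(\sqrt{A-1/2},0,0)$.

By uniqueness of Fourier coefficients, the only probability measure on the circle under which $\kappa$ has mean zero is the uniform one. By compactness, there are therefore constants $e_n>0$ such that
$$\Big\|\sum_{j=1}^n\mu^j\kappa(\psi^j)\Big\|\ge e_n\sum_{j=1}^n\mu^j\qquad\text{for all }\mu^j\ge0\text{ and all }\psi^j. \tag{5.1}$$

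(i) The map $(c,x,\eta)\mapsto(c,x,|\eta|)$ is $1$-Lipschitz onto $\Sigma$. Consider the reduced scheme with $h=h_0$ and without the cubic term. It has $a_0=1/2$, hence $a_1>0$ by (4.2). By Lemma 4.2, its iterates are Dirac masses at points $(c_k,x_k,y_k)$ with $(x_k,y_k)\in S$, and $0<y_1<1$.

We claim that $\nu_k$ is uniform on the circle $\{c=c_k,\ x=x_k,\ |\eta|=y_k\}$. Radial transport between consecutive such measures has $m=0$ and attains the reduced minimum. So every optimal plan projects to the reduced optimizer, has $m=0$, and loses no transport cost under the projection. At the first step, $m=0$ forces a uniform angle. At later steps, equality of the costs forces radial motion. This proves the claim.

By (4.2), we have $a_k\ge1/4$ and $c_k^2\ge A/2$ on an initial time interval independent of $\tau$. Lemma 4.1(iii) then shows that every limit has $x_t>0$, and hence $y_t\ge y_*(x_t)>0$, for all $t>0$. So $\nu_t$ is non-atomic. Its energy converges by (4.4).

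(ii) Let $t_0$ be a time at which all $\eta^j$ vanish. Put $\bar y:=\max_j|\eta^j|$ and
$$\mathcal E:=\tfrac12\|m\|^2-\frac an\sum_{j=1}^n(c^j)^2|\eta^j|^q. \tag{5.2}$$
By (5.1) and $q>2r$, we have $\mathcal E\ge C^{-1}\bar y^{2r}$ near $t_0$.

Regard $\mathcal E$ as a function of the independent variables $a$, $c^j$ and $\eta^j$. Its gradient in $\eta^j$ is $\frac1n(c^j)^2\nabla_\eta g(u^j)$. Lemma 2.1(ii) gives $\nabla_\eta g(u^j)\cdot\dot\eta^j\le0$, because replacing $\dot\eta^j$ by $0$ does not increase the norm of the velocity. The variations of $a$ and of the $c^j$ contribute at most $C\bar y^{2r}$ to $\dot{\mathcal E}$.

Thus $\dot{\mathcal E}\le C\mathcal E$ near $t_0$, with $\mathcal E(t_0)=0$. By Gronwall's lemma, $\bar y$ stays zero after $t_0$, and therefore vanishes identically. On the axis the dynamics is a Euclidean gradient flow in $(c^j,x^j)_j$, so it is unique. The energy bound is that of Lemma 3.2. ∎

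Lifted AGFs and lifted minimizing movements are both curves of maximal slope for $\mathcal J$. Part (i) therefore shows that such curves need not be unique under (A1)–(A8), a point left open in [1, Remark 4.12]. We do not know whether an example as in (ii) exists for $2<p\le4$.

### 5.2 Non-positively curved atoms

For comparison, we show that nothing of this kind happens at $p=2$. The argument is the Lagrangian lifting used in [5] for Hilbert spaces, and closely related statements are in [9]. We claim no novelty for the method.

**Proposition 5.4.** *Assume (A1)–(A8) and that $\mathcal B$ is NPC. Then $\mathcal J$ has exactly one minimizing movement from each initial measure, and there is $\lambda\in\mathbb R$ such that*
$$\mathcal W_2(\nu_t,\tilde\nu_t)\le e^{-\lambda t}\,\mathcal W_2(\nu_0,\tilde\nu_0).$$
*For an empirical initial measure, this minimizing movement is the lifted AGF.*

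*Proof.* Write $\mathcal J(\nu)=G(\int\phi\,d\nu)$, with $\phi(c,u)=(c^2Ku,c^2)$ and $G(y,s)=\mathcal F(y)+s$. By (A8), along geodesics of $\Omega_L$,
$$\|\phi(\omega_t)-(1-t)\phi(\omega_0)-t\phi(\omega_1)\|\le Ct(1-t)\,d_\Omega^2(\omega_0,\omega_1).$$
The convex function $G$ has bounded gradient on the compact set $\overline{\mathrm{conv}}\,\phi(\Omega_L)$. So there is $\lambda$ for which all frozen potentials are $\lambda$-convex.

For any probability space $(Z,P)$, the space $L^2(Z;\Omega_L)$ is complete and NPC, with pointwise geodesics [3]. By the same estimate, the continuous functional $U\mapsto\mathcal J(U_\#P)$ is $\lambda$-convex on it. Its discrete solutions therefore converge to an $e^{-\lambda t}$-Lipschitz flow [2, Theorem 4.0.4], [10].

For small $\tau$, the frozen problems on the NPC space $\Omega_L$ are strictly convex. By Lemma 2.2, the step from $\nu$ is induced by a unique map $T$. If $U_\#P=\nu$, then $T\circ U$ solves the step from $U$ in $L^2$, since every competitor defines a plan. Thus discrete solutions for $\mathcal J$ are the laws of discrete solutions in $L^2$.

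Taking for $P$ an optimal coupling of $\nu_0$ and $\tilde\nu_0$ gives uniqueness and the estimate. Taking $Z=\{1,\dots,n\}$ with the uniform measure gives the last claim. ∎

The $\ell^p$-norm on $\mathbb R^3$ is within a factor $3^{1/2-1/p}$ of the Euclidean norm. By Theorem 5.1, the NPC hypothesis in Proposition 5.4 therefore cannot be replaced by $(1+\varepsilon)$-bi-Lipschitz equivalence to a Euclidean cube, for any $\varepsilon>0$.

## 6 A further example

The cutoffs of Subsection 3.2 serve to keep $Y$ finite-dimensional. If $p>3$, explicit real-analytic measurements produce the same energy gap. Take $q=3$ and the admissible data
$$h=1+x+y^3,\qquad\Phi=y(1-y)\,\kappa(2\pi\theta).$$

**Proposition 6.1.** *For $p>3$ and $L\ge L_0$, these data satisfy (i), (iii) and the energy bound in (ii) of Theorem 5.1.*

*Proof.* By Lemmas 3.2 and 3.3 and Proposition 4.3, it suffices to show that $\bar y=\max_jy^j$ cannot leave $0$. Let $\bar y(t_0)=0$, so that $m=0$ and $w=z$ at $t_0$.

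If $w(t_0)>3A$, then $\partial_yg(u^j)>0$ near $t_0$, and $\bar y$ stays zero.

If $w(t_0)=3A$, then $a<0$ near $t_0$. Lemma 2.1 gives $\frac d{dt}(c^j)^2\le-2(c^j)^2$, $\dot x^j\le0$ and $\dot y^j\le C\|m\|^\gamma$ there, so $w$ decreases.

Hence, whenever $w(t_0)\le3A$, we have $b=0$ just after $t_0$. Consider (5.2) with $y^j$ in place of $|\eta^j|$. By (5.1), $\mathcal E\ge C^{-1}\bar y^2$. By (2.1), the variations of the $y^j$ contribute nonpositive terms to $\dot{\mathcal E}$. Those of $a$, $c^j$ and $\theta^j$ contribute at most $C\bar y^2$. Gronwall's lemma again gives $\bar y=0$. ∎

## Appendix A. Proof of Lemma 4.1

In case (ii), $(0,0)$ minimizes $g$, so the claim follows from (4.2).

In case (iii), it suffices to treat $h=h_0$. Indeed, replacing $h_0$ by $h$ can only raise the objective, and leaves it unchanged for $v'\in S$. We will show that the unique minimizer for $h_0$ has $v'\in S$.

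*Optimality conditions.* In cases (i) and (iii), $g$ is now monotone in each coordinate. A minimizer can move each coordinate only in the direction in which $g$ decreases. For $i=1,2$, let $s_i\ge0$ be the length of this move, and let $D_i$ be the distance from $v$ to the boundary in that direction. Put $F_i:=|\partial_ig(v')|$ and $\varrho:=(s_1^p+s_2^p)^{1/p}$.

We claim that $s_i>0$ whenever $D_i>0$. The derivative of $\varrho^2$ in $s_i$ vanishes at $s_i=0$, so the claim is clear where $\partial_ig\ne0$. The only remaining case is (iii) with $i=2$ and $y=0$. There $v=(0,0)$, because $v\in S$, and so $s_1>0$. Increasing $s_2$ from $0$ then gains a positive multiple of $s_2^q$ and costs $O(s_2^p)$. Since $q<p$, the claim follows.

The first-order conditions now read
$$s_i=\min\big\{D_i,\ (\sigma F_i\,\varrho^{p-2})^\gamma\big\}. \tag{A.1}$$
Since $\varrho\ge s_i$, they give $s_i\ge\min\{D_i,\sigma F_i\}$. This yields the displacement bounds in (i) and (iii).

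*Invariance of $S$.* In case (iii), there is nothing to prove if $y'=1$. Otherwise (A.1) gives $s_2\ge(F_2/F_1)^\gamma s_1\ge(y')^\alpha s_1$. Hence
$$N(y')^{1/N}-Ny^{1/N}=\int_y^{y'}s^{-\alpha}\,ds\ge s_2\,(y')^{-\alpha}\ge x'-x.$$
As $S=\{Ny^{1/N}\ge x\}$, we obtain $v'\in S$.

*Uniqueness.* We compare two minimizers through logarithmic ratios, in the spirit of Thompson's metric [12]. Mark the second one by tildes. Set $\delta_i:=\log(s_i/\tilde s_i)$, with $\delta_i:=0$ if $D_i=0$. After exchanging the minimizers if necessary, $\delta:=\max_i|\delta_i|$ equals $\max_i\delta_i$. Suppose that $\delta>0$.

By (4.2), $|s_i-\tilde s_i|\le C\tau\delta$ and $|\log(\sigma/\tilde\sigma)|\le C\tau\delta$. Since $\log\varrho$ is convex in the logarithms of the nonzero $s_i$,
$$\log(\varrho/\tilde\varrho)\le(1-\vartheta)\delta_1+\vartheta\delta_2\le\delta,\qquad\vartheta:=(s_2/\varrho)^p. \tag{A.2}$$
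If $\delta_i>0$, then $\tilde s_i<D_i$, and (A.1) gives
$$(p-1)\delta_i\le C\tau\delta+\log(F_i/\tilde F_i)+(p-2)\log(\varrho/\tilde\varrho). \tag{A.3}$$

In case (i), $|\log(F_i/\tilde F_i)|\le C\tau\delta$ for both $i$. Taking $i$ with $\delta_i=\delta$ gives $\delta\le C\tau\delta$, which is impossible for small $\tau$. In case (iii), $F_1=\tilde F_1=a$, so $\delta_1=\delta$ is impossible for the same reason.

It remains to exclude case (iii) with $\delta_2=\delta$. Convexity of $s\mapsto\log(y+e^s)$ gives
$$\log(F_2/\tilde F_2)\le(q-1)\,\frac{s_2}{y'}\,\delta. \tag{A.4}$$
Combining (A.2)–(A.4), we get $1\le C\tau+(q-1)s_2/y'$, so $s_2\ge y'/(2q)$. By (A.1),
$$\vartheta\le(s_2/\varrho)^{p-2}\le\frac{\sigma a\,q\,(y')^{q-1}}{s_2}\le C\tau.$$
Thus (A.2) improves to $\log(\varrho/\tilde\varrho)\le\delta_1^++C\tau\delta$. Now (A.3) with $i=1$ gives $\delta_1^+\le C\tau\delta$, and therefore $\log(\varrho/\tilde\varrho)\le C\tau\delta$. Finally, (A.3) with $i=2$ and (A.4) yield
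$$(p-1)\delta\le(q-1)\delta+C\tau\delta.$$
For small $\tau$ this contradicts $q<p$. Hence $v'=\tilde v'$, and $c'=\tilde c'$ by (4.2). ∎
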